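# The critical order of high-order Moreau smoothing: Linear convergence up to Kurdyka–Łojasiewicz exponent 3/4 and intractability beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a function with Kurdyka–Łojasiewicz (KL) exponent $\theta$, proximal steps of order $p=1/(1-\theta)$ converge linearly, provided that the nonconvex subproblems can be solved. Two-level smoothing of weakly convex functions has been justified for $p\le2$, which corresponds to $\theta\le1/2$. This paper determines how far the order can be raised. For every $p>2$, we characterize the critical points of weakly convex functions near which the high-order Moreau envelope (HOME) is differentiable. Near minimizers of analytic functions, every order $p\le3$ is admissible, and the order $1/(1-\theta)$ is admissible when $\theta\le3/4$. Both bounds are sharp. For nonconvex functions with Lipschitz third derivative, one regularized Newton step can replace the proximal subproblem of order four. This gives a dimension-free linear rate for the exponent $3/4$, which the classical trust-region method also attains. Conversely, for each $\theta>3/4$, no method with polynomial-time iterations has such a rate, even on quartic polynomials, unless $\mathsf{NP}=\mathsf{RP}$.

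## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n}\ \varphi(x),$$
where $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc), and bounded below, with infimum $\varphi^*$. These assumptions hold throughout. The speed of descent methods near a local minimizer $\bar x$ is usually described through the *KL inequality*
$$\operatorname{dist}(0,\partial\varphi(x))\ge\sigma\,(\varphi(x)-\varphi(\bar x))^\theta.\tag{1.1}$$
If (1.1) holds near $\bar x$ for some $\sigma>0$, then $\varphi$ has *KL exponent* $\theta$ at $\bar x$. Gradient and proximal steps converge linearly for $\theta\le1/2$, and in general only sublinearly for larger exponents [2]. Cubic regularization of Newton's method extends the linear regime to $\theta\le2/3$ [22, 29].

The exponent $3/4$ arises, for instance, in matrix factorization with two factors [11], and it has been handled in special situations. The prox-linear method covers least-squares problems with a known residual map [10]. Regularized Newton methods cover convex functions [9, 21]. Gradient descent with Polyak steps converges locally at a nearly linear rate under fourth-order growth, if the minimizer is isolated or the Hessian has constant rank on the solution set [7, 8]. Tensor methods [3] use more smoothness, but their subproblems are nonconvex polynomials of degree four or more.

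Kabgani and Ahookhosh proposed a general approach based on the *high-order proximal operator* (HOPE) and the *high-order Moreau envelope* (HOME). A lower level solves a proximal subproblem with regularizer $\|\cdot\|^p$, and an upper level decreases the envelope. They showed that $p=1/(1-\theta)$ makes the upper level linearly convergent for every KL exponent [15]. In ItsDEAL [16], they proved differentiability of HOME and gave lower-level certificates for weakly convex functions, but only for $p\le2$. For $p>2$ they exhibit a function whose envelope is nondifferentiable for every value of its parameter. The orders needed for degenerate problems are therefore the ones left uncovered.

This leaves two questions. For which functions does an order $p>2$ smooth? For which exponents does linear convergence survive once the lower-level work is counted? We answer both, and for smooth functions the same threshold appears in the two answers: $p=4$, or equivalently $\theta=3/4$.

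### 1.1 Contribution

There are three main results.

**(i) (Differentiability of HOME beyond order two)** Theorem 3.1 gives necessary and sufficient conditions for HOME to be differentiable near a critical point. For a $\mathcal C^2$ function, the condition is
$$\nabla^2\varphi\succeq-c\,\|\nabla\varphi\|^{\frac{p-2}{p-1}}I.$$
Near a minimizer of a smooth function with KL exponent $\theta$, it holds for all $p\le(4\theta-1)/(2\theta-1)$, and polynomial examples attain this bound (Theorem 3.2 and Example 3.3). The closest earlier results are the prox-regularity theory for $p=2$ [24], the sufficient conditions in [16, 18], and the Lipschitz continuity of HOPE for convex functions [17].

**(ii) (Linear convergence up to exponent 3/4)** If the third derivative is $M$-Lipschitz, one regularized Newton step does essentially as well as a global solution of the proximal subproblem of order four (Proposition 4.2). With exponent $3/4$ and constant $\sigma$, accuracy $\varepsilon$ is reached in $O((1+\sqrt M/\sigma^2)\log(1/\varepsilon))$ such steps (Theorem 4.4). No convexity, rank condition, or knowledge of $\varphi^*$ is required. The classical trust-region method has the same rate without knowing $M$ or $\sigma$ (Theorem 4.6).

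**(iii) (Intractability beyond exponent 3/4)** Under the same hypotheses with any fixed $\theta>3/4$, an algorithm polynomial in the input size and $\log(1/\varepsilon)$ would imply $\mathsf{NP}=\mathsf{RP}$ (Theorem 5.2). This holds for quartic polynomials with $M=\sigma=1$, so further smoothness does not help. Earlier hardness results concern local minimality of quartics [1, 19] and stationarity at high accuracy [12], and impose no KL inequality.

### 1.2 Organization

Section 2 collects notation and an estimate for the second-order model on which (i) and (ii) rest. Section 3 treats differentiability of HOME, Section 4 the algorithms, and Section 5 the hardness result. Section 6 concludes. Longer proofs are deferred to the appendices.

## 2 Preliminaries and notation

Norms are Euclidean, $\mathbf B(x;r)$ is an open ball, and $\partial\varphi$ is the limiting subdifferential. We write $\Delta(x):=\varphi(x)-\varphi^*$ and $\mathcal L(x):=\{u\mid\varphi(u)\le\varphi(x)\}$.

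The function $\varphi$ is *weakly convex near* $\bar x$ if $\varphi+\frac\rho2\|\cdot\|^2$ is convex on an open ball around $\bar x$ for some $\rho>0$. For $y,y'$ in this ball,
$$\langle\xi-\xi',y-y'\rangle\ge-\rho\|y-y'\|^2,\qquad \xi\in\partial\varphi(y),\ \xi'\in\partial\varphi(y').\tag{2.1}$$
Every $\mathcal C^2$ function is weakly convex near each point.

For $p>2$, set
$$h(d):=\tfrac1p\|d\|^p,\qquad J(d):=\nabla h(d)=\|d\|^{p-2}d,\qquad \alpha:=\frac{p-2}{p-1}.$$

**Lemma 2.1 (Basic inequalities).** *For $a,b\in\mathbb R^n$ and $m:=\max\{\|a\|,\|b\|\}$,*
$$\langle J(a)-J(b),a-b\rangle\ge\tfrac12m^{p-2}\|a-b\|^2,\qquad \|J(a)-J(b)\|\le(p-1)m^{p-2}\|a-b\|,\tag{2.2}$$
$$h(a-b)-h(a)+\langle J(a),b\rangle\le(p-1)2^{p-3}\big(\|a\|^{p-2}\|b\|^2+\|b\|^p\big).\tag{2.3}$$

*Proof.* Twice the inner product in (2.2) equals
$$(\|a\|^{p-2}+\|b\|^{p-2})\|a-b\|^2+(\|a\|^{p-2}-\|b\|^{p-2})(\|a\|^2-\|b\|^2),$$
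and the second term is nonnegative. The other two bounds follow from $\|d\|^{p-2}I\preceq\nabla^2h(d)\preceq(p-1)\|d\|^{p-2}I$. ∎

**Definition 2.2 (HOPE and HOME).** For $\gamma>0$,
$$\operatorname{prox}^p_{\gamma\varphi}(x):=\operatorname*{argmin}_y\Big(\varphi(y)+\tfrac1\gamma h(x-y)\Big),\qquad \varphi^p_\gamma(x):=\inf_y\Big(\varphi(y)+\tfrac1\gamma h(x-y)\Big).$$

**Fact 2.3 (Basic properties [15, Theorem 3.4], [16, Section 3]).**

**(a)** *HOPE has nonempty values. If $x^k\to x$ and $z^k\in\operatorname{prox}^p_{\gamma\varphi}(x^k)$, then $\{z^k\}$ is bounded and its cluster points belong to $\operatorname{prox}^p_{\gamma\varphi}(x)$.*

**(b)** *If $z\in\operatorname{prox}^p_{\gamma\varphi}(x)$, then $J(x-z)/\gamma\in\partial\varphi(z)$.*

**(c)** *If HOPE is a single-valued map $z(\cdot)$ on an open set, then it is continuous there, and $\varphi^p_\gamma$ is $\mathcal C^1$ there with gradient $J(x-z(x))/\gamma$.*

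Conversely, suppose that $\varphi^p_\gamma$ is differentiable at $x$, and let $z\in\operatorname{prox}^p_{\gamma\varphi}(x)$. The smooth function $\varphi(z)+h(\cdot-z)/\gamma$ touches $\varphi^p_\gamma$ from above at $x$. Hence $\nabla\varphi^p_\gamma(x)=J(x-z)/\gamma$, and $z$ is unique because $J$ is injective.

### 2.1 Class of functions with Lipschitz third derivative

For $M>0$, let $\mathcal F_M$ consist of the $\mathcal C^3$ functions on $\mathbb R^n$ that are bounded below and satisfy
$$\big|D^3\varphi(x)[s]^3-D^3\varphi(y)[s]^3\big|\le M\|x-y\|\,\|s\|^3\qquad\text{for all }x,y,s.$$
Their Taylor polynomial of degree three has error at most $M\|s\|^4/24$. Define
$$T_x(s):=\varphi(x)+\langle\nabla\varphi(x),s\rangle+\tfrac12\langle\nabla^2\varphi(x)s,s\rangle,\qquad E_x(s):=\sqrt{M\Delta(x)}\,\|s\|^2+\tfrac M4\|s\|^4.$$

In general, the error of $T_x$ is cubic in $s$. The next lemma gives a better bound along the steps that matter for descent.

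**Lemma 2.4 (Accuracy of the second-order model).** *Let $\varphi\in\mathcal F_M$ and $x,s\in\mathbb R^n$. Then:*

**(a)** *$\nabla^2\varphi(x)\succeq-\sqrt{M\Delta(x)}\,I$;*

**(b)** *if $T_x(s)\le\varphi(x)$ or $\varphi(x+s)\le\varphi(x)$, then $|\varphi(x+s)-T_x(s)|\le E_x(s)$.*

*Proof.* Let $s\ne0$. The polynomial
$$P(t):=T_x(ts)-\varphi^*+\tfrac16D^3\varphi(x)[s]^3\,t^3+\tfrac M{24}\|s\|^4t^4$$
satisfies $P(t)\ge\Delta(x+ts)\ge0$ on $\mathbb R$. Grouping its roots into conjugate pairs gives $P(t)=|a+bt+ct^2|^2$ with $a,b,c\in\mathbb C$. Comparing coefficients yields $|a|^2=\Delta(x)$, $|c|^2=M\|s\|^4/24$, and
$$\tfrac12\langle\nabla^2\varphi(x)s,s\rangle=|b|^2+2\operatorname{Re}(a\bar c),\qquad T_x(s)-\varphi^*=|a+b|^2+2\operatorname{Re}(a\bar c).$$
Since $4|a||c|\le\sqrt{M\Delta(x)}\|s\|^2$, assertion (a) follows.

If $T_x(s)\le\varphi(x)$, then $|a+b|^2\le|a|^2+2|a||c|$, so $|b|\le2|a|+|c|$. If $\varphi(x+s)\le\varphi(x)$, then
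$$|a+b+c|^2=P(1)\le\Delta(x+s)+2|c|^2\le|a|^2+2|c|^2,$$
so $|b|\le2|a|+(1+\sqrt2)|c|$. The cubic coefficient of $P$ is $2\operatorname{Re}(b\bar c)$. In both cases, therefore,
$$|\varphi(x+s)-T_x(s)|\le2|b||c|+|c|^2\le4|a||c|+6|c|^2\le E_x(s).\qquad∎$$

Bounds of type (a) are classical for nonnegative functions [13]. Part (b) is a nonconvex counterpart of Nesterov's observation that convexity controls the third derivative [20].

**Remark 2.5 (Localization).** Suppose that $\bar x$ is a local minimizer near which $\varphi$ has a Lipschitz third derivative. Let $\chi\ge0$ be a smooth cutoff with sufficiently small support, equal to one near $\bar x$. Then $\varphi(\bar x)+\chi\cdot(\varphi-\varphi(\bar x))$ belongs to some $\mathcal F_M$, has infimum $\varphi(\bar x)$, and agrees with $\varphi$ near $\bar x$.

## 3 High-order Moreau envelope beyond order two

The following theorem shows that an order $p>2$ smooths precisely when the negative curvature vanishes fast enough with the subgradient.

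**Theorem 3.1 (Characterization of differentiability of HOME).** *Let $p>2$, let $\varphi$ be weakly convex near $\bar x$, and let $0\in\partial\varphi(\bar x)$. The following are equivalent.*

**(a)** *For some $\gamma>0$, $\varphi^p_\gamma$ is differentiable near $\bar x$ and $\nabla\varphi^p_\gamma(\bar x)=0$.*

**(b)** *There are $c,\epsilon>0$ such that*
$$\varphi(u)\ge\varphi(y)+\langle\xi,u-y\rangle-c\big(\|\xi\|^\alpha\|u-y\|^2+\|u-y\|^p\big)\tag{3.1}$$
*for all $u\in\mathbb R^n$, $y\in\mathbf B(\bar x;\epsilon)$, and $\xi\in\partial\varphi(y)\cap\mathbf B(0;\epsilon)$.*

**(c)** *For every sufficiently small $\gamma>0$, HOPE fixes $\bar x$, and there is a neighborhood of $\bar x$ on which HOPE is single-valued and $8(p-1)$-Lipschitz and $\nabla\varphi^p_\gamma$ is Lipschitz.*

*If $\varphi$ is $\mathcal C^2$ near $\bar x$, these are also equivalent to:*

**(d)** *There is $c>0$ such that $\nabla^2\varphi(y)\succeq-c\|\nabla\varphi(y)\|^\alpha I$ for all $y$ near $\bar x$.*

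*Proof.* See Appendix A. ∎

We call the order $p$ *admissible at* $\bar x$ when these conditions hold. Formally setting $p=2$ in (3.1) gives the prox-regularity inequality of [24]. The counterexample in [16] is $x^4-x^2$ at its local maximizer $0$, where (d) fails. Minimizers behave differently.

### 3.1 Critical order near minimizers

**Theorem 3.2 (Admissible orders under the KL inequality).** *Let $\bar x$ be a local minimizer near which $\varphi$ has a Lipschitz third derivative. If $\varphi$ has KL exponent $\theta\in(1/2,1)$ at $\bar x$, then every order*
$$2<p\le p^*(\theta):=\frac{4\theta-1}{2\theta-1}$$
*is admissible at $\bar x$.*

*Proof.* By Remark 2.5, Lemma 2.4(a), and (1.1), for $y$ near $\bar x$ we have
$$\nabla^2\varphi(y)\succeq-\sqrt{M(\varphi(y)-\varphi(\bar x))}\,I\succeq-\sqrt M\,\big(\|\nabla\varphi(y)\|/\sigma\big)^{\frac1{2\theta}}I.$$
The condition $p\le p^*(\theta)$ is equivalent to $\alpha\le1/(2\theta)$. Since $\|\nabla\varphi\|\le1$ near $\bar x$, Theorem 3.1(d) holds. ∎

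**Example 3.3 (Sharpness for polynomials).** For an integer $k\ge2$, let
$$\varphi_k(x_1,x_2):=x_1^{2k}+(x_2^2-x_1^k)^2.$$
Its unique minimizer is $0$, and
$$x_1\partial_1\varphi_k+\tfrac k2x_2\partial_2\varphi_k=2k\varphi_k.$$
Where $\varphi_k\le1$, we have $|x_1|\le\varphi_k^{1/(2k)}$ and $|x_2|\le\sqrt2\,\varphi_k^{1/4}\le\sqrt2\,\varphi_k^{1/(2k)}$. Thus $\varphi_k$ has KL exponent $\theta_k:=1-1/(2k)$.

At the point $(t,0)$ with $t>0$,
$$\varphi_k=2t^{2k},\qquad\|\nabla\varphi_k\|=4kt^{2k-1},\qquad\partial_{22}\varphi_k=-4t^k.$$
Hence $\theta_k$ is the smallest exponent, and (d) forces $(2k-1)\alpha\le k$. An order $p>2$ is therefore admissible if and only if
$$p\le p^*(\theta_k)=3+\frac1{k-1}.$$
Since $0$ also minimizes HOME, for larger $p$ and every $\gamma>0$ the envelope has points of nondifferentiability arbitrarily close to $0$.

**Example 3.4 (Weak convexity alone does not suffice).** The function $|x_1x_2|$ is $1$-weakly convex and has KL exponent $1/2$ at $0$. At $y=(t,t)$ with $t>0$, its Hessian has the eigenvalue $-1$, while its gradient tends to zero with $t$. Thus (3.1) fails for every $p>2$.

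**Corollary 3.5 (Two sharp thresholds).** *Consider local minimizers of real-analytic functions that are bounded below.*

**(a)** *An order $p>2$ is admissible at all of them if and only if $p\le3$.*

**(b)** *For $\theta\in(1/2,1)$, the order $1/(1-\theta)$ is admissible at all those with KL exponent $\theta$ if and only if $\theta\le3/4$.*

*Proof.* (a) An analytic function has some KL exponent $\theta<1$ [26], and $p^*(\theta)>3$. The converse follows from Example 3.3 with $k$ large.

(b) The inequality $1/(1-\theta)\le p^*(\theta)$ is equivalent to $\theta\le3/4$. If $\theta>3/4$, then $\varphi_2$ has exponent $\theta$, while $1/(1-\theta)>4$ is not admissible for it. ∎

For $k\ge3$, the functions $\varphi_k$ show that the rule $p=1/(1-\theta)$ can also fail when $\theta$ is the smallest exponent.

## 4 Two-level descent with a Newton step at the lower level

We now turn to algorithms. The KL inequality is required only on the region that continuous descent from the starting point can reach.

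**Assumption 4.1.** Given $x^0\in\mathbb R^n$ and $\theta\in(0,1)$:

**(a)** $\varphi\in\mathcal F_M$;

**(b)** for some $\sigma>0$, the inequality $\|\nabla\varphi(x)\|\ge\sigma\Delta(x)^\theta$ holds on the connected component $\mathcal S$ of $\mathcal L(x^0)$ that contains $x^0$.

### 4.1 Inexact solution of the lower level

In the proximal subproblem of order four, we replace $\varphi$ by its second-order model:
$$\min_s\ N_x(s):=T_x(s)+\frac1{4\gamma}\|s\|^4.\tag{4.1}$$
Like the trust-region subproblem, (4.1) can be solved globally in polynomial time; see Appendix C.1. The next result compares it with HOME and needs no KL inequality.

**Proposition 4.2 (One Newton step matches HOME of order four).** *Let $\varphi\in\mathcal F_M$ and $0<\gamma\le1/(4M)$, and let $s$ solve (4.1). Then*
$$\varphi(x+s)\le T_x(s)+E_x(s)\le\varphi^4_{\gamma/2}(x)+4\gamma M\Delta(x),\qquad \|s\|^4\le16\gamma\Delta(x).\tag{4.2}$$

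*Proof.* The arithmetic–geometric mean inequality and $M/4\le1/(8\gamma)$ give, for every $v$,
$$E_x(v)\le\frac{\|v\|^4}{4\gamma}+2\gamma M\Delta(x).\tag{4.3}$$
Since $T_x(s)\le N_x(s)\le N_x(0)=\varphi(x)$, Lemma 2.4(b) gives the first inequality in (4.2).

Let $z\in\operatorname{prox}^4_{(\gamma/2)\varphi}(x)$. Then $\varphi(z)\le\varphi(x)$, so Lemma 2.4(b) also applies to $z-x$. Using (4.3) twice,
$$T_x(s)+E_x(s)\le N_x(z-x)+2\gamma M\Delta(x)\le\varphi(z)+\frac{\|z-x\|^4}{2\gamma}+4\gamma M\Delta(x).$$
This is the second inequality. Finally,
$$\frac{\|s\|^4}{4\gamma}\le\varphi(x)-T_x(s)\le\Delta(x)+E_x(s)\le2\Delta(x)+\frac M2\|s\|^4,$$
and $M/2\le1/(8\gamma)$ yields the bound on $\|s\|$. ∎

### 4.2 Global and linear convergence

> **Algorithm 1** (Order-four descent with a Newton lower level)
>
> 1. **Initialization.** Choose $x^0\in\mathbb R^n$ and $\gamma>0$.
> 2. **For** $k=0,1,\dots$
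> 3. &emsp;Compute a minimizer $s^k$ of $N_{x^k}$. &emsp;▷ lower level
> 4. &emsp;Set $x^{k+1}=x^k+s^k$. &emsp;▷ upper level

We need a standard consequence of the KL inequality.

**Lemma 4.3 (A nearby point with a smaller gap).** *Let $\varphi\in\mathcal F_M$, $\Delta(x)>0$, and $\tau\in(0,1/2]$. Suppose that $\|\nabla\varphi\|\ge\sigma\Delta^{3/4}$ on the component of $\mathcal L(x)$ containing $x$. Then there is $u$ with*
$$\Delta(u)=(1-\tau)\Delta(x),\qquad\|u-x\|^4\le8\tau^4\Delta(x)/\sigma^4.$$

*Proof.* Follow the flow $\dot u=-\nabla\varphi(u)$ from $x$. While $\Delta(u)\ge(1-\tau)\Delta(x)$, we have $\|\dot u\|\ge G:=\sigma(\Delta(x)/2)^{3/4}$, and so
$$-\tfrac{d}{dt}\varphi(u)=\|\dot u\|^2\ge G\|\dot u\|\ge G^2.$$
The required level is thus reached in finite time, after a path of length at most $\tau\Delta(x)/G$. ∎

**Theorem 4.4 (Linear convergence for KL exponent 3/4).** *Let Assumption 4.1 hold with $\theta=3/4$, and let*
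$$0<\gamma\le\min\Big\{\frac1{32M},\ \frac{\sigma^2}{256M^{3/2}}\Big\}.$$
*Then the iterates of Algorithm 1 remain in $\mathcal S$, satisfy*
$$\Delta(x^{k+1})\le(1-8\gamma M)\,\Delta(x^k),$$
*and converge R-linearly to a minimizer. For the largest allowed $\gamma$, we have $\Delta(x^k)\le\varepsilon$ whenever*
$$k\ge\max\{4,\ 32\sqrt M/\sigma^2\}\,\log(\Delta(x^0)/\varepsilon).$$

*Proof.* Let $x=x^k\in\mathcal S$ and $s=s^k$. If $\Delta(x)=0$, then $s=0$ by (4.2). Otherwise set $\tau:=16\gamma M$, so that $\tau\le\min\{1/2,\sigma^2/(16\sqrt M)\}$. Testing the envelope at the point of Lemma 4.3 gives
$$\varphi^4_{\gamma/2}(x)-\varphi^*\le\Big(1-\tau+\frac{64M\tau^3}{\sigma^4}\Big)\Delta(x)\le\Big(1-\frac{3\tau}4\Big)\Delta(x).$$
Since $4\gamma M=\tau/4$, Proposition 4.2 yields
$$\varphi(x+s)\le U:=T_x(s)+E_x(s)\le\varphi(x)-\frac\tau2\Delta(x).\tag{4.4}$$
This is the claimed contraction.

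It remains to check that $x+s\in\mathcal S$. From $N_x(s)\le N_x(-s)$ we get $\langle\nabla\varphi(x),s\rangle\le0$. Hence, for $t\in[0,1]$,
$$T_x(ts)-\varphi(x)\le t^2\big(T_x(s)-\varphi(x)\big)\le0,\qquad E_x(ts)\le t^2E_x(s).$$
Lemma 2.4(b) now gives
$$\varphi(x+ts)-\varphi(x)\le t^2\big(U-\varphi(x)\big)\le0,\tag{4.5}$$
so the whole segment lies in $\mathcal S$.

Finally, $\|s^k\|\le2(\gamma\Delta(x^k))^{1/4}$ decays geometrically. The iterates therefore converge R-linearly, and their limit has zero gap. ∎

The rate involves neither the dimension nor any bound on the second or third derivative.

**Corollary 4.5 (Local linear convergence).** *Let $\bar x$ be a local minimizer with KL exponent at most $3/4$, near which $\varphi$ has a Lipschitz third derivative. For every sufficiently small $\gamma$, Algorithm 1 started close enough to $\bar x$ converges R-linearly to a local minimizer with value $\varphi(\bar x)$.*

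*Proof.* Apply the preceding proof to the function of Remark 2.5. At step $k$, the KL inequality is used only along a path from $x^k$ of length less than $\Delta(x^k)^{1/4}/\sigma$. The earlier steps have total length $O(\Delta(x^0)^{1/4})$. By induction, if $x^0$ is close to $\bar x$, all these points stay in a neighborhood where the KL inequality holds and the two functions agree. ∎

The solution set may be singular. For example, the corollary applies to $x_1^2x_2^2$ at the origin, where the constant-rank condition of [8] fails.

### 4.3 A parameter-free variant

Controlling the length of the step instead of its penalty gives the classical trust-region method [5].

> **Algorithm 2** (Trust-region Newton method)
>
> 1. **Initialization.** Choose $x^0\in\mathbb R^n$ and $r_0>0$.
> 2. **For** $k=0,1,\dots$
> 3. &emsp;Compute $s^k\in\operatorname{argmin}_{\|s\|\le r_k}T_{x^k}(s)$ and set $\pi_k=\varphi(x^k)-T_{x^k}(s^k)$.
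> 4. &emsp;**If** $\varphi(x^k+s^k)\le\varphi(x^k)-\pi_k/2$, set $x^{k+1}=x^k+s^k$ and $r_{k+1}=2r_k$.
> 5. &emsp;**Otherwise**, set $x^{k+1}=x^k$ and $r_{k+1}=r_k/2$.

An accepted step may move to another component, so here we assume the KL inequality on the entire sublevel set.

**Theorem 4.6 (Linear convergence of Algorithm 2).** *Let $\varphi\in\mathcal F_M$ satisfy $\|\nabla\varphi\|\ge\sigma\Delta^{3/4}$ on $\mathcal L(x^0)$, and let $0<\varepsilon<\Delta(x^0)$. Set $\bar t:=\min\{1/\sigma,\sigma/(12\sqrt M)\}$ and $t_0:=r_0/\Delta(x^0)^{1/4}$. Algorithm 2 reaches $\Delta(x^k)\le\varepsilon$ within*
$$O\Big(\big(1+\sqrt M/\sigma^2\big)\log\frac{\Delta(x^0)}\varepsilon+\Big|\log\frac{t_0}{\bar t}\Big|+1\Big)$$
*iterations, where the implied constant is absolute.*

*Proof.* See Appendix B. ∎

## 5 Intractability beyond exponent 3/4

Corollary 3.5 shows that HOME of order $1/(1-\theta)$ can lose differentiability when $\theta>3/4$. We now show that the obstacle at $3/4$ applies to every algorithm.

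**Definition 5.1 (The problem $\mathrm{KL}_\theta$).** Fix $\theta\in(0,1)$. The input consists of a rational polynomial $\varphi$ of degree at most four, a rational point $x^0$, and a rational $\varepsilon>0$, all written in binary. It is promised that $\varphi^*=0$, that $\varphi(x^0)\le1$, and that Assumption 4.1 holds with $M=\sigma=1$. The task is to find a rational $x$ with $\varphi(x)\le\varepsilon$.

A method whose iterations take time polynomial in the input, and whose linear rate depends only on $\theta$, $M$, and $\sigma$, solves $\mathrm{KL}_\theta$ in polynomial time.

**Theorem 5.2 (The threshold of tractability).**

**(a)** *If $\theta\le3/4$, then $\mathrm{KL}_\theta$ is solvable in deterministic polynomial time.*

**(b)** *If, for some $\theta>3/4$, a polynomial-time algorithm solves $\mathrm{KL}_\theta$ with probability at least $1/2$, then $\mathsf{NP}=\mathsf{RP}$.*

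**(c)** *Let $\theta>3/4$, and strengthen the promise so that the KL inequality holds on all of $\mathcal L(x^0)$. The linear complementarity problem with a P-matrix reduces in polynomial time to the resulting problem.*

*Proof.* See Appendix C. ∎

We know of no polynomial-time algorithm for the complementarity problem in (c). Both reductions use the following lemma, which also explains the value $3/4$. This is the one exponent for which the KL inequality is invariant under the scaling that preserves fourth derivatives.

**Lemma 5.3 (Rescaling).** *Fix $\theta>3/4$. Let $F:\mathbb R^n\to\mathbb R^n$ have rational components of degree at most two, let $f:=\|F\|^2$, and let $v^0$ be rational with $f(v^0)\le1$. Let $K$ be the set $\{f\le f(v^0)\}$, or its component containing $v^0$. Suppose that $K$ is compact and that $\|DF^{-1}\|\le B$ on $K$ for a given integer $B$. Then one can compute in polynomial time rationals $c,\delta\in(0,1]$ such that*
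$$\varphi(x):=c\,\delta^4f(x/\delta),\qquad x^0:=\delta v^0$$
*satisfy the promise of $\mathrm{KL}_\theta$, with the KL inequality valid on $\delta K$.*

*Proof.* On $K$ we have
$$\|\nabla f\|=2\|DF^\top F\|\ge\sqrt f/B\ge f^\theta/B.$$
A minimizer of $f$ over $K$ is stationary, since otherwise a short descent segment would stay in $K$. Hence $\inf f=0$.

Let $1/c$ be a positive integer at least $24$ times the sum of the absolute values of the quartic coefficients of $f$. Since $D^4\varphi=cD^4f$, we have $\varphi\in\mathcal F_1$. Set $\delta:=(c/B)^{\lceil1/(4\theta-3)\rceil}$. For $x=\delta v$ with $v\in K$,
$$\|\nabla\varphi(x)\|=c\delta^3\|\nabla f(v)\|\ge\frac{c^{1-\theta}\delta^{3-4\theta}}B\,\varphi(x)^\theta\ge\varphi(x)^\theta.\qquad∎$$

**Remark 5.4 (The difficulty lies in the lower level).** Under the promise of Theorem 5.2(c), take $p=1/(1-\theta)$, $x\in\mathcal L(x^0)$, and $z\in\operatorname{prox}^p_\varphi(x)$. Then $\|x-z\|^{p-1}=\|\nabla\varphi(z)\|\ge\varphi(z)^\theta$, so
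$$\varphi(x)\ge\varphi(z)+\tfrac1p\|x-z\|^p\ge(1+1/p)\,\varphi(z).$$
Exact HOPE steps thus converge linearly on these instances, in agreement with [15]. A polynomial-time lower level that preserved this rate would solve the complementarity problem.

## 6 Concluding remarks

For general weakly convex functions, the restriction $p\le2$ in [16] cannot be removed, even near minimizers. For smooth functions, the order matched to the KL exponent can be raised to four. Up to that order HOME is differentiable near minimizers, and a single Newton subproblem per iteration gives linear convergence. Beyond it HOME can be nondifferentiable for every parameter, and a uniform linear rate with polynomial-time iterations would imply $\mathsf{NP}=\mathsf{RP}$.

Theorem 5.2 concerns uniform guarantees in growing dimension. It does not exclude fast asymptotic convergence on an individual function. Example 3.3 proves the sharpness of $p^*(\theta)$ for the exponents $1-1/(2k)$, $k\ge2$, and we make no claim of sharpness at other exponents.

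## A Deferred proofs of Section 3

### A.1 Proof of Theorem 3.1

**(a) ⇒ (b).** By Fact 2.3 and the observation after it, HOPE is a continuous map $z(\cdot)$ on an open neighborhood $V$ of $\bar x$, with $z(\bar x)=\bar x$. Put $\xi(x):=J(x-z(x))/\gamma\in\partial\varphi(z(x))$. Shrink $V$ so that $z(V)$ lies in the ball where (2.1) holds.

By (2.1), the Minty map $(y,\xi)\mapsto y+\xi/(2\rho)$ is injective on the graph of $\partial\varphi$ over this ball. The pair $(z(x),\xi(x))$ determines $x$. Hence
$$\Psi(x):=z(x)+\xi(x)/(2\rho)$$
is continuous and injective on $V$. By Brouwer's invariance of domain, $\Psi(V)$ is a neighborhood of $\Psi(\bar x)=\bar x$.

It follows that every pair $(y,\xi)$ of the graph close to $(\bar x,0)$ equals $(z(x),\xi(x))$ for some $x\in V$. Thus $y$ solves the proximal subproblem at $x$. With $d:=x-y$, we have $J(d)=\gamma\xi$ and
$$\varphi(u)\ge\varphi(y)+\tfrac1\gamma\big[h(d)-h(d-(u-y))\big]\qquad\text{for all }u.\tag{A.1}$$
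Now (2.3) and $\|d\|^{p-2}=(\gamma\|\xi\|)^\alpha$ give (3.1).

**(b) ⇒ (c).** This estimate is related to [17, Theorem 8] and to the shortening lemma for power costs [28, Chapter 8].

Taking $(y,\xi)=(\bar x,0)$ in (3.1) shows that $\operatorname{prox}^p_{\gamma\varphi}(\bar x)=\{\bar x\}$ for $\gamma<1/(pc)$. Fix such a $\gamma\le1$ that also satisfies
$$8c(1+4^{p-2})\gamma^{1-\alpha}\le\tfrac14.$$
By Fact 2.3(a), there is a bounded open neighborhood $V$ of $\bar x$ such that (3.1) applies to $(z,J(x-z)/\gamma)$ whenever $x\in V$ and $z\in\operatorname{prox}^p_{\gamma\varphi}(x)$.

For $i=1,2$, take $x_i\in V$ and $z_i\in\operatorname{prox}^p_{\gamma\varphi}(x_i)$, and set
$$d_i:=x_i-z_i,\qquad w:=z_1-z_2,\qquad e:=d_1-d_2,\qquad m:=\max_i\|d_i\|.$$
Adding the two instances of (3.1) and multiplying by $\gamma$ gives
$$\langle J(d_1)-J(d_2),w\rangle\ge-2c\gamma^{1-\alpha}\big(m^{p-2}+\|w\|^{p-2}\big)\|w\|^2.$$

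Suppose that $\|w\|>2\|x_1-x_2\|$. Since $e+w=x_1-x_2$, we have $0<\|w\|\le2\|e\|\le4m$. The right-hand side above is then at least $-\frac14m^{p-2}\|e\|^2$. By (2.2),
$$(p-1)m^{p-2}\|e\|\,\|x_1-x_2\|\ge\langle J(d_1)-J(d_2),e+w\rangle\ge\tfrac14m^{p-2}\|e\|^2.$$
Hence $\|w\|\le2\|e\|\le8(p-1)\|x_1-x_2\|$. The resulting bound on $\|w\|$ is trivial when $\|w\|\le2\|x_1-x_2\|$. So HOPE is single-valued and Lipschitz on $V$, and Fact 2.3(c) with (2.2) gives the claim about the gradient.

**(c) ⇒ (a).** This follows from Fact 2.3(c).

**(b) ⇒ (d).** Take $\xi=\nabla\varphi(y)$ in (3.1) and expand to second order as $u\to y$, using $p>2$.

**(d) ⇒ (b).** Choose $r>0$ such that $\varphi$ is $\mathcal C^2$, satisfies (d), and has $\|\nabla\varphi\|\le1$ on $\mathbf B(\bar x;3r)$. Choose $\gamma>0$ so small that
$$c\gamma^{1-\alpha}<1,\qquad r^{p-1}>\gamma,\qquad\frac{r^p}{p\gamma}>\sup_{\mathbf B(\bar x;r)}\Delta.$$
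For $\eta>0$ and $x\in\mathbf B(\bar x;r)$, define
$$k_\eta(d):=\tfrac1\gamma h(d)+\tfrac\eta2\|d\|^2,\qquad Q(u):=\varphi(u)+k_\eta(x-u).$$
The function $Q$ has global minimizers, and by the third condition on $\gamma$ they lie in $\mathbf B(x;r)$. By the second condition, $\nabla Q$ points strictly outward on the boundary of this ball. Its Brouwer degree on the ball is therefore one.

Let $u$ be a zero of $\nabla Q$ in the ball. Put $d:=x-u$ and $\lambda:=\|d\|^{p-2}/\gamma+\eta$. Then $\|\nabla\varphi(u)\|=\lambda\|d\|$ and $\|d\|\le(\gamma\lambda)^{1/(p-2)}$, so $\|\nabla\varphi(u)\|^\alpha\le\gamma^{1-\alpha}\lambda$. Since $\nabla^2k_\eta(d)\succeq\lambda I$,
$$\nabla^2Q(u)\succeq(1-c\gamma^{1-\alpha})\lambda I\succ0.$$
Every zero thus contributes $+1$ to the degree. There is exactly one, and it is the global minimizer of $Q$.

Given $y$ near $\bar x$, let $\xi:=\nabla\varphi(y)$ and let $d_\eta$ solve $\nabla k_\eta(d_\eta)=\xi$. Then $\|d_\eta\|\le(\gamma\|\xi\|)^{1/(p-1)}$. For $y$ close enough to $\bar x$, independently of $\eta$, the point $x:=y+d_\eta$ lies in $\mathbf B(\bar x;r)$, and $y$ is a zero of $\nabla Q$ in $\mathbf B(x;r)$. Therefore
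$$\varphi(u)\ge\varphi(y)+k_\eta(d_\eta)-k_\eta(d_\eta-(u-y))\qquad\text{for all }u.$$
Letting $\eta\downarrow0$ gives (A.1), and hence (3.1). ∎

## B Deferred proofs of Section 4

### B.1 Proof of Theorem 4.6

Write $\Delta_k:=\Delta(x^k)$ and $t_k:=r_k/\Delta_k^{1/4}$, and consider only iterations with $\Delta_k>\varepsilon$. Let $t:=\min\{t_k,\bar t\}$. Since $\sqrt M\,t^2\le\sigma t/12\le1/12$,
$$E_{x^k}(s)\le\sigma t\Delta_k/6\qquad\text{whenever }\|s\|\le t\Delta_k^{1/4}.$$
Lemma 4.3 with $\tau=\sigma t/2$ gives a point within distance $t\Delta_k^{1/4}$ of $x^k$ at which $\varphi$ is smaller by $\sigma t\Delta_k/2$. Lemma 2.4(b) then yields
$$\pi_k\ge\sigma t\Delta_k/3.$$
If $t_k\le\bar t$, then $E_{x^k}(s^k)\le\pi_k/2$, and the step is accepted by Lemma 2.4(b).

An accepted step at least doubles $t_k$. A rejected step halves it, and can occur only when $t_k>\bar t$. Hence $t_k\ge\bar t/2$ for all $k\ge k_0$, for some $k_0\le1+|\log_2(t_0/\bar t)|$. From then on, each accepted step multiplies the gap by at most $1-\sigma\bar t/12$.

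Suppose that $\Delta_K>\varepsilon$ with $K\ge k_0$, and that $A$ of the first $K$ steps were accepted. Then
$$A\le k_0+\frac{12}{\sigma\bar t}\log\frac{\Delta_0}\varepsilon,\qquad 2^{2A-K}r_0=r_K\ge\frac{\bar t}2\,\varepsilon^{1/4}.$$
Thus $K\le2A+\log_2(2t_0/\bar t)+\frac14\log_2(\Delta_0/\varepsilon)$. The claim follows because $1/(\sigma\bar t)=\max\{1,12\sqrt M/\sigma^2\}$. ∎

## C Deferred proofs of Section 5

Below, "poly" denotes a fixed polynomial in the input length. By Cramer's rule, Lemma 5.3 applies with $B=2^{\mathrm{poly}}$ as soon as
$$\|v\|\le2^{\mathrm{poly}}\quad\text{and}\quad|\det DF(v)|\ge2^{-\mathrm{poly}}\qquad\text{for all }v\in K.\tag{C.1}$$

### C.1 Proof of Theorem 5.2(a)

Since $\Delta\le1$ on $\mathcal S$, Assumption 4.1 also holds with exponent $3/4$. Take $\gamma=1/256$, and let $x\in\mathcal S$ with $\varphi(x)>\varepsilon$. Suppose that $s$ satisfies
$$N_x(s)\le\min N_x+4\gamma\varepsilon,\qquad\langle\nabla\varphi(x),s\rangle\le0.$$
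The bound on $U$ in (4.4) increases by at most $4\gamma\varepsilon$, so $T_x(s)\le U\le(1-4\gamma)\varphi(x)$. Consequently (4.5) still holds. It gives $x+s\in\mathcal S$ and $\varphi(x+s)\le(1-4\gamma)\varphi(x)$. Thus $O(\log(1/\varepsilon))$ such steps suffice.

By (4.2), the minimizers of $N_x$ lie in the unit ball. Hence
$$\min N_x=\min_{0\le t\le1}\Big(\omega(t)+\frac{t^2}{4\gamma}\Big),\qquad \omega(t):=\min_{\|s\|^2\le t}T_x(s).$$
Strong duality for the trust-region subproblem [5] expresses $\omega$ as a supremum of affine functions, so $\omega$ is convex. A rational quadratic can be minimized over a ball to accuracy $2^{-b}$ in time polynomial in $b$ and the input length [27]. A one-dimensional search therefore finds a suitable $s$ in polynomial time.

Round $s$ to a fixed grid $2^{-\mathrm{poly}}\mathbb Z^n$, and replace it by $-s$ if $\langle\nabla\varphi(x),s\rangle>0$. The sign change can only decrease $N_x$. All iterates then have polynomial bit length. ∎

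### C.2 Proof of Theorem 5.2(b)

We construct a narrow valley that runs through the truth assignments of a formula and descends to zero at the first satisfying one. Iterated Chebyshev polynomials are also used in Nesterov's Chebyshev–Rosenbrock function [14], and Chebyshev polynomials are used in the hardness proof for real roots of straight-line programs [23].

Consider a 3-CNF formula with $m$ variables and $\ell$ clauses, each having three literals. We may assume that the all-true assignment does not satisfy it. The construction below is defined for every such formula. We analyze it when the formula is satisfiable.

**Step 1: a univariate encoding.** Put $k:=\ell+6$. Let $b_i(t)$ be the $(ik)$-fold iterate of $t\mapsto2t^2-1$, so that $b_i(\cos\phi)=\cos(2^{ik}\phi)$. Assign the factor $1-b_i$ to the $i$th variable and the factor $1+b_i$ to its negation. Let $\Phi(t)$ be the sum, over all clauses, of the squared product of the three factors of the clause. Then $\deg\Phi\le6\cdot2^{mk}$. Since every $b_i(0)$ equals $1$, we have $\Phi(0)\ge64$.

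Encode a satisfying assignment by $e_i=0$ for true and $e_i=1$ for false. At $t=\cos(\pi\sum_je_j2^{-jk})\in(0,1]$,
$$|b_i(t)-(-1)^{e_i}|\le2\pi2^{-k}.$$
Each clause has one factor at most $2\pi2^{-k}$ and two factors at most $2$. Therefore $\Phi(t)\le64\pi^2\ell\,4^{-k}<1/4$.

Let $\zeta:=2^{-mk-6}$, and choose $\lambda$ uniformly from $[1/4,1/2)\cap\zeta\mathbb Z$. There are $16\cdot2^{mk}$ choices, and the intervals $[\lambda,\lambda+\zeta)$ are disjoint. With probability at least $1/2$, the chosen interval contains no critical value of $\Phi$. Assume that this occurs.

Set $g:=\Phi-\lambda$, and let $t^*\in(0,1)$ be its first positive zero. Then
$$t\in[0,t^*]\ \text{ and }\ g(t)<\zeta\quad\Longrightarrow\quad g'(t)\le0.\tag{C.2}$$
Otherwise the minimum of $g$ over $[0,t]$ would be attained at an interior critical point with value in $[0,\zeta)$.

**Step 2: a quadratic system.** The polynomial $g$ is computed by $N:=mk+2\ell+1$ quadratic gates $w_j=q_j(w_0,\dots,w_{j-1})$, where $w_0=t$. The first $mk$ gates perform the Chebyshev iteration. Two gates per clause multiply its three factors. The last gate adds the squares of these products and subtracts $\lambda$.

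Now regard the $w_j$ as independent variables, and set $F_j:=w_j-q_j(w_0,\dots,w_{j-1})$ for $1\le j\le N$. Define forward derivatives by $w_0':=1$ and $w_j':=\sum_{i<j}\partial_iq_j(w)\,w_i'$.

For $|t|\le1$, the exact gate values are bounded by $64\ell$. Within distance one of these values, the first and second derivatives of every $q_j$ are polynomially bounded. Induction on $j$ therefore gives a computable integer $\Lambda=2^{\mathrm{poly}}$ with two properties. First, $|g'|\le\Lambda$ on $[-1,1]$. Second, if $|t|\le1$, $0<\eta\le1/\Lambda$, and all $|F_j|\le3\eta$, then each $w_j$ is within $\Lambda\eta$ of its exact value, and
$$|w_N-g(t)|\le\Lambda\eta,\qquad|w_N'-g'(t)|\le\Lambda\eta.\tag{C.3}$$

Fix $\beta:=\zeta^2/(100\Lambda)$ and $\eta:=\beta/(1000\Lambda)$. Add a variable $z$ and two components,
$$F_{N+1}:=zw_N-\beta,\qquad F_{N+2}:=\eta\,(z+t-t^2/4-3).$$
This defines a square quadratic system in $v=(t,w_1,\dots,w_N,z)$. Let $v^0$ have $t=0$, exact gate values, and $z=\beta/g(0)$. Then $\|F(v^0)\|<3\eta$.

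**Step 3: verification of (C.1).** Consider a point with $\|F(v)\|<3\eta$ and $-1/\Lambda\le t\le t^*$. The last two components give
$$0<z+t-t^2/4<6,\qquad\beta/2\le zw_N\le2\beta.$$
Hence $|z|\le8$ and $|w_N|\ge\beta/16$. We have $g\ge62$ on $[-1/\Lambda,0]$ and $g\ge0$ on $[0,t^*]$, so (C.3) gives $w_N\ge-\Lambda\eta>-\beta/16$. Therefore
$$w_N\ge\beta/16,\qquad0<z\le\min\{8,\,2\beta/w_N\}.$$

The value $t=t^*$ is impossible, since it would give $w_N\le\Lambda\eta<\beta/16$. The value $t=-1/\Lambda$ is impossible, since it would give $z\le2\beta<1/\Lambda$ and thus $z+t-t^2/4<0$. Let $K$ be the component of $\{\|F\|\le\|F(v^0)\|\}$ containing $v^0$. By connectedness, $-1/\Lambda<t<t^*$ on $K$. In particular, $K$ is compact and its coordinates are polynomially bounded.

The Jacobian of $(F_1,\dots,F_N)$ with respect to $(w_1,\dots,w_N)$ is unit lower triangular. Taking its Schur complement gives
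$$|\det DF|=\eta\,\big|(1-t/2)\,w_N-z\,w_N'\big|.$$
On $K$ we have $(1-t/2)w_N\ge w_N/2$. We bound the other term in two cases.

- If $g(t)\ge\zeta$, then $w_N\ge\zeta/2$, and $zw_N'\le4\beta\Lambda/w_N=\zeta^2/(25w_N)\le w_N/4$.
- If $g(t)<\zeta$, then $t>0$, and (C.2) with (C.3) gives $zw_N'\le8\Lambda\eta\le\beta/64\le w_N/4$.

Thus $|\det DF|\ge\eta\beta/64$ on $K$, which proves (C.1).

**Step 4: decoding.** By Lemma 5.3, the assumed algorithm with $\varepsilon=c\delta^4\eta^2$ finds a point with $\|F(v)\|\le\eta$. This point need not lie in $K$. Since $t-t^2/4\le1$ for all real $t$, the last component gives $z\ge1$, and so $w_N\le\beta+\eta$.

Declare the $i$th variable true if the coordinate $w_{ik}$ is nonnegative. If some clause were false, all three of its factors would be at least one. Its two gates would then have values at least $1-\eta$ and $1-2\eta$, and so
$$w_N\ge(1-2\eta)^2-\lambda-\eta>1/4.$$
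This is a contradiction, so the assignment satisfies the formula.

Given an arbitrary formula, run the algorithm for its polynomial time bound and test the decoded assignment. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $1/4$. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

### C.3 Proof of Theorem 5.2(c)

Let $A\in\mathbb Z^{m\times m}$ have positive principal minors, and let $q\in\mathbb Z^m$. The complementarity problem asks for the zero $y^*$ of $R(y):=\min\{y,Ay+q\}$, where the minimum is componentwise. This zero exists and is unique [6].

We use the error bound of [4]. For each $y$ there is a diagonal matrix $D$ with entries in $[0,1]$ such that $R(y)=(I-D+DA)(y-y^*)$. The determinant of $I-D+DA$ is a convex combination of principal minors of $A$, so it is at least one. Thus
$$\|y-y^*\|\le2^{\mathrm{poly}}\|R(y)\|.\tag{C.4}$$

The valley now follows a central path, as in interior-point methods [25]. Take variables $v=(s,y,u,u')\in\mathbb R^{1+3m}$, and abbreviate $w:=Ay+q+s(\mathbf 1-A\mathbf 1-q)$. For $0<\beta<1$ and $0<\eta\le\beta/4$, define
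$$F(v):=\big(\eta s,\ \ y\circ w-(\beta+(1-\beta)s^2)\mathbf 1,\ \ y-u\circ u,\ \ w-u'\circ u'\big),$$
where $\circ$ is the componentwise product. The all-ones point $v^0$ has $\|F(v^0)\|=\eta$.

On the entire set $K:=\{\|F\|\le\eta\}$ we have
$$|s|\le1,\qquad y_i,w_i\ge-\eta,\qquad\beta/2\le y_iw_i\le2.$$
Since $\eta^2<\beta/2$, both $y_i$ and $w_i$ are positive, and their minimum is at most $\sqrt2$. By (C.4), $y_i,w_i\le\Lambda$ for a computable integer $\Lambda=2^{\mathrm{poly}}$ that does not depend on $\beta$ or $\eta$.

Take $\eta:=\beta/(4\Lambda)$. Then $y_i,w_i\ge2\eta$ and $\eta\le u_i^2,(u_i')^2\le\Lambda+1$. The Jacobian is block triangular, and expansion in principal minors gives
$$|\det DF|=\eta\,\det\big(\operatorname{diag}(w)+\operatorname{diag}(y)A\big)\prod_i4|u_iu_i'|\ \ge\ \eta\prod_i4w_i|u_iu_i'|\ \ge\ \eta^{2m+1}.$$
So (C.1) holds on all of $K$ when $\beta=2^{-\mathrm{poly}}$, and Lemma 5.3 produces an instance with the stronger promise.

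Solving it to accuracy $c\delta^4\eta^2\beta^2$ gives a point with $\|F(v)\|\le\eta\beta$. At this point $|s|\le\beta$ and $0<\min\{y_i,w_i\}\le\sqrt{3\beta}$. By (C.4), $\|y-y^*\|\le2^{\mathrm{poly}}\sqrt\beta$, with a factor independent of $\beta$. The coordinates of $y^*$ are rationals with denominators at most $2^{\mathrm{poly}}$. For a small enough $\beta=2^{-\mathrm{poly}}$, continued fractions recover them exactly. ∎
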